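# Uniform Inference for Effects Through Sequentially Ordered Mediators: A Chi-Square Bound and Sharp Small-Level Critical Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with $K$ sequentially ordered mediators, a pathway effect is a sum of products of up to $K+1$ coefficients. Standard confidence intervals lose their justification when several links are weak. We study all effects that are affine in the coefficients of each equation, assuming that the $K+1$ equations have independent normal estimators with known covariance. Mediators may be vectors of any dimension. We prove that the likelihood ratio statistic is stochastically at most $\chi^2_{1+K/2}$ at every parameter value. We also show that, for fixed $K$ and level $\alpha\to0$, the smallest uniformly valid critical value exceeds the usual $\chi^2_1$ quantile by $(K-2)_+\log 2+o(1)$. In the same limit, with dimensions fixed, the worst-case error of the Monte Carlo interval is $\{2^{K-1}+o(1)\}\alpha$. A single serial pathway is asymptotically least favorable for both methods. Under uniform asymptotic normality with block-diagonal covariance, the chi-square bound yields uniformly valid large-sample intervals without data splitting or resampling.

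## 1 Introduction

Life-course studies ask how much of the effect of an exposure $S$ on an outcome $Y$ travels along a given sequence of intermediate variables. Kundu, Chen and Song (2026) study this question for $K$ sequential causally ordered mediators, a setting they call SCOM($K$). Their running example leads from prenatal lead exposure through birth weight and adolescent lipids to body mass index. They group the pathways into $K$ composite effects, each a product of two regular parameters, and test whether each is zero by adapting the data-splitting method of Roy et al. (2024). Their guarantee is pointwise in the parameter, and they list the removal of data splitting as an open direction. We ask how to attach a valid confidence interval to *any* pathway or sum of pathways, however weak its links may be.

Most existing theory concerns two factors. Tests of a zero product are developed by van Garderen and van Giersbergen (2020), Miles and Chambaz (2021), and He, Song and Xu (2024). The closest work on intervals is Bei and Navjeevan (2026). They prove that the $\chi^2_1$ cutoff is uniformly valid for a product of two uncorrelated scalar estimates, and they give a bootstrap for degeneracies with a nonsingular Hessian. The effect along $S\to M_1\to M_2\to Y$ is outside that theory, because its Hessian vanishes at the origin.

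Other general tools do not settle the question either. The bounds of Andrews and Mikusheva (2016) depend on the maximal curvature of the null set, which is unbounded here. Drton (2009) gives likelihood ratio limits at fixed singular points. Practitioners use likelihood intervals (Cheung, 2007) and Monte Carlo intervals (Preacher and Selig, 2012), and work on longer chains has mainly addressed simulation and computation (Taylor, MacKinnon and Tein, 2008; Tofighi, 2026).

We make three contributions, all for effects that are affine in the coefficients of each equation.

1. In the Gaussian experiment with independent equations, half an extra degree of freedom per mediator always suffices. The number of pathways and the dimensions of the mediators play no role.
2. In the same experiment we find the exact worst-case error of both common intervals as $\alpha\to0$. The ratio of this error to $\alpha$ tends to one exactly when $K\le2$ for the usual likelihood interval, and exactly when $K=1$ for the Monte Carlo interval in fixed dimensions.
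3. We transfer the chi-square bound to fitted models, under uniform asymptotic normality.

The upper bounds all come from one observation. Reflecting the residuals of two equations preserves the likelihood, and this limits the curvature of the null set at the constrained estimate.

Section 2 formulates the problem, Section 3 gives the distributional bounds, and Section 4 gives the sharp error rates. Section 5 treats inference from samples. Proofs are in Supplementary Section A.

## 2 Formulation

### 2.1 Setup

Let $M_1,\dots,M_K$, $K\ge1$, be ordered mediators, each possibly a vector, and let $W$ be baseline covariates. The linear SCOM($K$) model is

$$
M_k=a_kS+\sum_{j<k}\xi_{k|j}M_j+\delta_kW+\epsilon_k,\qquad
Y=\gamma S+\sum_{k=1}^K\beta_k^TM_k+\delta_Y^TW+\epsilon_Y. \tag{1}
$$

Put $L=K+1$. Let the block $\theta_j\in\mathbb R^{p_j}$ contain the coefficients of the $j$th equation, and put $p=\sum_jp_j$. A function $f(\theta_1,\dots,\theta_L)$ is **multi-affine** if it is affine in each block when the other blocks are fixed. Such a function is a polynomial whose Hessian has zero diagonal blocks. In particular it is harmonic.

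A directed path enters each equation at most once. Hence every path product in (1), and every linear combination of path products, is multi-affine. This includes the composite effects of Kundu et al. (2026) and contrasts between pathways. With scalar mediators it includes the **serial effect**

$$
a_1\,\xi_{2|1}\cdots\xi_{K|K-1}\,\beta_K,
$$

a product of one coordinate from each block. For finitely valued variables, the identification formula in their Theorem 1 is also multi-affine in the $K+1$ conditional probability tables, given $W$.

Our results concern inference on $f(\theta)$. Reading an individual path product causally requires (1) to hold as a structural model, since such effects need not be identified nonparametrically (Daniel et al., 2015).

### 2.2 The Gaussian experiment

The likelihood factors over equations, so the estimators of different blocks are asymptotically independent. Standardizing a block preserves multi-affinity. We therefore first observe

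$$
Z=(Z_1,\dots,Z_L)\sim N(\mu,I_p),
$$

and take $f$ to be multi-affine and nonconstant. The likelihood ratio statistic at the true value of the effect is

$$
\Lambda=\min\{|Z-v|^2:f(v)=f(\mu)\}.
$$

The **likelihood interval** $\{f(v):|Z-v|^2\le q\}$ misses $f(\mu)$ exactly when $\Lambda>q$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and define $t_\alpha$ by $\bar\Phi(t_\alpha)=\alpha/2$. The usual cutoff is $q=t_\alpha^2$. The **Monte Carlo interval** runs from the $\alpha/2$ to the $1-\alpha/2$ quantile of $f(Z+N)$ given $Z$, where $N\sim N(0,I_p)$ is independent of $Z$. In this experiment it is also the parametric percentile bootstrap interval.

Define

$$
\mathcal E_K(q)=\sup P(\Lambda>q),\qquad q_K(\alpha)=\inf\{q:\mathcal E_K(q)\le\alpha\},
$$

where the supremum is over all block dimensions, all $f$ and all $\mu$. Thus $q_K(\alpha)$ is the smallest uniformly valid critical value.

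After translation we may take $\mu=0$ and $f(0)=0$. Then $\Lambda=D_f(Z)^2$, where $D_f$ is the distance to $\{f=0\}$.

## 3 Methodology

### 3.1 Reduction to scalar equations

The dimensions of the mediators do not affect the worst case.

**Lemma 1.** *Let $f$ be multi-affine with $f(0)=0$, and let $Z\sim N(0,I_p)$. There are $G\sim N(0,I_L)$ and a random multi-affine $h:\mathbb R^L\to\mathbb R$, independent of $G$, such that $h(0)=0$ and $D_f(Z)\le D_h(G)$. Hence $\mathcal E_K$ is unchanged if we require $p_1=\dots=p_L=1$.*

The proof writes a Gaussian law as a mixture of Gaussian laws centered on the null set. This idea appears in Klartag (2018) for complex-analytic sets. Here $L$ conditioning steps suffice.

### 3.2 Curvature at the constrained estimate

The null sets have singular points and arbitrarily large curvature. They are better behaved at a nearest point.

**Lemma 2.** *Let $f$ be multi-affine, let $f(z)>0$, and let $v$ be a zero of $f$ nearest to $z$. Then $\nabla f(v)\ne0$ and $z-v=\nu\nabla f(v)$ for some $\nu>0$. The restriction $M$ of the quadratic form $I+\nu\nabla^2f(v)$ to $\nabla f(v)^\perp$ is positive semidefinite. In some orthonormal basis, its diagonal entries satisfy*

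$$
d_1+\dots+d_K\le2K,\qquad d_i=1\quad(i>K). \tag{2}
$$

The determinant of $M$ is the factor by which area expands when the null set is moved along its normals from $v$ to $z$. By Hadamard's inequality and (2), it is at most $2^K$.

### 3.3 Bounds at every parameter value

**Theorem 1.** *In the Gaussian experiment, for all block dimensions, all multi-affine $f$ and all $\mu$:*

*(i) $P(\Lambda>q)\le P(\chi^2_{1+K/2}>q)$ for every $q\ge0$.*

*(ii) For $0\le\beta<1$,*

$$
E\,e^{\beta\Lambda/2}\le(1-\beta)^{-1/2}(1-\beta/2)^{-K/2}.
$$

*Consequently $P(\Lambda>q)\le2^{K/2}\sqrt{eq}\,e^{-q/2}$ for $q\ge1$.*

As an example, suppose $M_1$ and $M_2$ each contain ten biomarkers. The effect through both stages involves 120 coefficients. Projecting their joint 95% confidence ellipsoid requires a cutoff of about 147, whereas part (i) allows 5.99.

The bound in part (ii) is the corresponding exponential moment of $\chi^2_1+\frac12\chi^2_K$, with independent summands. It suggests that far in the tail each mediator adds $\log2$ to the cutoff. The next section shows that this is the exact cost of every mediator after the second.

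## 4 Sharp Error Rates

### 4.1 Small levels

Small levels arise when many candidate pathways are screened together.

**Theorem 2.** *In the Gaussian experiment, fix $K\ge1$ and let $\alpha\to0$.*

*(i) For the likelihood interval,*

$$
\frac{\mathcal E_K(t_\alpha^2)}{\alpha}\to\max\{1,2^{(K-2)/2}\},\qquad
q_K(\alpha)=t_\alpha^2+(K-2)_+\log2+o(1).
$$

*(ii) Fix the block dimensions. The supremum over multi-affine $f$ and $\mu$ of the noncoverage probability of the Monte Carlo interval is $\{2^{K-1}+o(1)\}\alpha$.*

*Both statements remain true if $f$ is fixed to be the serial effect and only $\mu$ varies.*

The suprema range over parameters that may depend on $\alpha$ and may approach singular points at any rate. With two sequential mediators, the worst-case error of the usual likelihood interval is asymptotic to $\alpha$, while that of the Monte Carlo interval is asymptotic to $2\alpha$.

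### 4.2 Fixed levels

Undercoverage is not confined to small levels.

**Theorem 3.** *In the Gaussian experiment, fix $\alpha\in(0,1)$ and write $t=t_\alpha$.*

*(i) For the serial effect at $\mu=(a,\dots,a)$, with $K$ fixed and $a\to\infty$, the noncoverage probabilities of the usual likelihood interval and the Monte Carlo interval are, respectively,*

$$
\alpha+\frac{K(K-2)\,t\varphi(t)}{4(K+1)a^2}+o(a^{-2}),\qquad
\alpha+\frac{K(K-1)\,t\varphi(t)}{(K+1)a^2}+o(a^{-2}).
$$

*(ii) $\mathcal E_K(t^2)>\alpha$ for every $K\ge2$.*

*(iii) There are constants $a,c>0$ such that, for the serial effect at $\mu=(a,\dots,a)$, we have $P(\Lambda>cK)\to1$ as $K\to\infty$.*

Part (i) specializes classical curvature expansions (Efron, 1985; Efron and Tibshirani, 1998). The case $K=2$ of part (ii) needs a fourth-order calculation and uses an effect other than the serial one.

By part (iii), the worst-case coverage of the usual likelihood interval tends to zero along long chains. Together with Theorem 1, it gives $cK\le q_K(\alpha)\le K/2+O(\sqrt K)$ for large $K$. The linear growth in Theorem 1 is therefore necessary.

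## 5 Inference

Let $\mathcal P$ be a class of data distributions. Keep $K$ and the dimensions fixed, and let $\hat\theta$ and $\hat\Sigma$ be estimators based on $n$ observations.

**Assumption 1.** The set $\{\theta(P):P\in\mathcal P\}$ is bounded. For any sequence $P_n\in\mathcal P$, every subsequence has a further subsequence along which

$$
\sqrt n\{\hat\theta-\theta(P_n)\}\Rightarrow N(0,\Sigma),\qquad \hat\Sigma\to\Sigma\ \text{ in probability},
$$

for some positive definite $\Sigma$ that is block diagonal over the $L$ equations.

This is the uniform version of the usual asymptotics for a factorized likelihood. It places no lower bound on any coefficient. Define

$$
C_n(q)=\{f(\theta):n(\hat\theta-\theta)^T\hat\Sigma^{-1}(\hat\theta-\theta)\le q\},
$$

and let $q^*$ be the $1-\alpha$ quantile of $\chi^2_{1+K/2}$.

**Theorem 4.** *Under Assumption 1, for every nonconstant multi-affine $f$,*

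$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\{f(\theta(P))\in C_n(q^*)\}\ge1-\alpha.
$$

*The same holds if $q^*$ is replaced by $t_\alpha^2$ whenever $|\nabla f(\hat\theta)|>n^{-1/4}$. At a fixed $P$ with $\nabla f(\theta(P))\neq0$, the endpoints of this second interval are within $O_P(n^{-1})$ of the delta-method endpoints.*

The first interval has no tuning parameter. The second uses a switching rule of the kind in Andrews and Cheng (2012), and loses no length to first order at regular points.

## 6 Concluding Remarks

For multi-affine effects, the worst-case calibration of the likelihood ratio is governed by the number of sequential stages alone. Half a degree of freedom per mediator is always sufficient. As the level tends to zero, the exact addition to the cutoff is $\log2$ for each mediator after the second.

The constants in Theorem 2 are limits and should not be read as error rates at $\alpha=0.05$. Lemma 1 reduces $q_K(0.05)$ to a finite-dimensional optimization, which we have not carried out. We also have not decided whether the usual cutoff is valid at a given fixed level for the serial effect with $K=2$. Effects that are not multi-affine, such as odds ratios under a probit model, are outside our results.

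# Supplementary Materials

## A Proof of Main Results

### A.1 Proof of Lemma 1

Define $A_1,\dots,A_L$ recursively. Let $n_j$ be the unit vector in the direction of the block gradient

$$
\nabla_jf(A_1,\dots,A_{j-1},0,\dots,0),
$$

or a fixed unit vector if this gradient is zero. Put $G_j=n_j^TZ_j$ and $A_j=Z_j-G_jn_j$.

Since $f$ is affine in block $j$ and $A_j$ is orthogonal to that gradient, replacing the $j$th argument $0$ by $A_j$ does not change the value of $f$. Hence $f(A)=f(0)=0$.

Given $Z_1,\dots,Z_{j-1}$, the variable $G_j$ is standard normal and independent of $A_j$, and the law of $A_j$ depends only on $A_1,\dots,A_{j-1}$. The joint law therefore factors, so $G\sim N(0,I_L)$ is independent of $A$.

Set $h(x)=f(A_1+x_1n_1,\dots,A_L+x_Ln_L)$. This function is determined by $A$, is multi-affine, and vanishes at $0$. The map $x\mapsto(A_j+x_jn_j)_j$ is an isometric embedding that sends $G$ to $Z$ and zeros of $h$ to zeros of $f$. Thus $D_f(Z)\le D_h(G)$. Conditioning on $A$ gives the last assertion, since $D_h=0$ when $h\equiv0$. ∎

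### A.2 Proof of Lemma 2

Put $u=z-v$ and $H=\nabla^2f(v)$. The harmonic function $f$ is positive on the open ball $B(z,|u|)$ and vanishes at its boundary point $v$. Hopf's lemma gives $\nabla f(v)\ne0$, and this gradient points toward $z$. Hence $u=\nu\nabla f(v)$ with $\nu>0$. The second-order condition for minimizing $|x-z|^2/2$ on $\{f=0\}$ gives $M\succeq0$.

Let $u_1,\dots,u_l$ be the nonzero blocks of $u$, regarded as orthogonal vectors in $\mathbb R^p$. For $i\ne j$, the point $v+2u_i+2u_j$ is also at distance $|u|$ from $z$, so $f$ is nonnegative there. Only two blocks have moved, so the second-order Taylor formula is exact:

$$
0\le\nu f(v+2u_i+2u_j)=2|u_i|^2+2|u_j|^2+4\nu\,u_i^THu_j.
$$

Summing over $i<j$ and using $u_i^THu_i=0$ gives

$$
\nu\,u^THu\ge-(l-1)|u|^2.
$$

On $\mathcal U=\operatorname{span}(u_1,\dots,u_l)$ the form $H$ has trace zero. The trace of $I+\nu H$ on $\mathcal U\cap u^\perp$ is therefore

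$$
l-1-\nu\,u^THu/|u|^2\le2(l-1).
$$

The space $\mathcal U^\perp$ has an orthonormal basis in which each vector lies in a single block, and the corresponding diagonal entries of $I+\nu H$ equal one. List an orthonormal basis of $\mathcal U\cap u^\perp$ first and these vectors afterwards. Since $l-1\le K$, (2) follows. ∎

### A.3 Proof of Theorem 1

Take $\mu=0$ and $f(0)=0$, and put $\rho=D_f^2$. The function

$$
|z|^2-\rho(z)=\max_{f(v)=0}(2z^Tv-|v|^2)
$$

is convex. Hence $\rho$ has a second-order Taylor expansion almost everywhere, and the singular part of its distributional Laplacian is nonpositive (Evans and Gariepy, 1992, Sections 6.3–6.4). Also $|\nabla\rho|^2=4\rho$ almost everywhere, and $\{f=0\}$ has measure zero.

**Step 1: the Hessian.** Let $z$ be a point with such an expansion and with $f(z)\ne0$. Apply Lemma 2 to $f$ or $-f$. Given $w\perp\nabla f(v)$, choose a smooth curve $v(s)$ in $\{f=0\}$ with $v(0)=v$ and $v'(0)=w$. Differentiating the constraint twice gives $-(z-v)^Tv''(0)=w^T(M-I)w$.

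For any $h\in\mathbb R^p$ we have $\rho(z+sh)\le|z+sh-v(s)|^2$, with equality at $s=0$. Comparing second-order terms,

$$
\tfrac12h^T\nabla^2\rho(z)h\le|h|^2-2h^Tw+w^TMw.
$$

The right side must be bounded below in $w$ for every $h$, so $M$ is invertible. Minimizing over $w$ gives

$$
\tfrac12\nabla^2\rho(z)\preceq1\oplus(I-M^{-1}), \tag{A.1}
$$

where the first coordinate is the normal direction.

Let $\omega$ be convex and nonincreasing on $(0,\infty)$, with $\omega(1)=0$. Jensen's inequality and (2) give

$$
\operatorname{tr}\omega(M)\ge\sum_i\omega(d_i)\ge K\omega(2). \tag{A.2}
$$

**Step 2: part (i).** Put $k=1+K/2$ and take $\omega(m)=1/m-1$. Then (A.1) and (A.2) give $\Delta\rho\le2k$ almost everywhere, and hence in the sense of distributions.

Let $g$ be bounded, continuous and nondecreasing. Define

$$
w(r,y)=\sum_{j\ge0}e^{-y/(2r)}\frac{\{y/(2r)\}^j}{j!}\,E\,g(r\chi^2_{k+2j}).
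$$

This is the semigroup of the squared Bessel process of dimension $k$ applied to $g$ (Revuz and Yor, 1999, Chapter XI). For $r>0$ it is smooth, has bounded $y$-derivatives, and satisfies $w_y\ge0$ and $w_r=2yw_{yy}+kw_y$.

Let $\pi_s$ be the $N(0,sI_p)$ density, and put $F(s)=\int w(1-s,\rho)\pi_s$ for $0<s<1$. The function $\eta=w_y(1-s,\rho)\pi_s$ is nonnegative and locally Lipschitz, and both it and its gradient have Gaussian decay. Therefore $-\int\nabla\rho^T\nabla\eta\le2k\int\eta$. The heat equation and integration by parts give

$$
\begin{aligned}
F'(s)&=-\int w_r\pi_s-\frac12\int\nabla\rho^T\nabla\eta+\frac12\int w_{yy}|\nabla\rho|^2\pi_s\\
&\le\int(-w_r+kw_y+2\rho w_{yy})\pi_s=0.
\end{aligned}
$$

Since $\rho(0)=0$, letting $s\uparrow1$ and $s\downarrow0$ yields $Eg(\Lambda)\le w(1,0)=Eg(\chi^2_k)$. This proves (i).

**Step 3: part (ii).** We use the inverse logarithmic Sobolev inequality of Artstein-Avidan et al. (2012), in the form without smoothness assumptions due to Caglar et al. (2016). If $e^{-V}$ is a probability density on $\mathbb R^p$ with $V$ convex, then

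$$
\int\log\det(\nabla^2V)\,e^{-V}\le p\log(2\pi e)-2\int Ve^{-V}, \tag{A.3}
$$

where the Hessian is the one defined almost everywhere.

The function $\psi=(|z|^2-\beta\rho)/2$ is convex and is at least $(1-\beta)|z|^2/2$. The function $\omega(m)=\log(1-\beta+\beta/m)$ is convex and nonincreasing. By (A.1) and (A.2),

$$
\det\nabla^2\psi\ge b:=(1-\beta)(1-\beta/2)^K\quad\text{almost everywhere}.
$$

For $\lambda>0$ put

$$
J(\lambda)=\int e^{-\lambda\psi},\qquad
T(\lambda)=\log J(\lambda)+\frac p2\log\frac{\lambda}{2\pi}+\frac12\log b.
$$

Applying (A.3) to $V=\lambda\psi+\log J(\lambda)$ gives $T-\lambda T'\le0$. Thus $T(\lambda)/\lambda$ is nondecreasing. Its limit as $\lambda\to\infty$ is at most zero, because $J$ is nonincreasing. Hence $T(1)\le0$, that is,

$$
Ee^{\beta\Lambda/2}=(2\pi)^{-p/2}J(1)\le b^{-1/2}.
$$

Markov's inequality with $\beta=1-1/q$ gives the tail bound. ∎

### A.4 Proof of Theorem 2

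The local calculation below is a Laplace approximation of the kind in Breitung (1984). Lemma 2 bounds its constant and lets us apply it uniformly, including near singular points.

**Lemma A.1.** *Suppose multi-affine functions $g_n$ converge coefficientwise to $g\not\equiv0$, and $g_n(0)=0$. Then $g$ takes both signs near each of its zeros, and $D_{g_n}\to D_g$ locally uniformly.*

*Proof.* The first claim is the strong maximum principle. It implies that every zero of $g$ is a limit of zeros of $g_n$. Conversely, limits of zeros of $g_n$ are zeros of $g$. The zeros nearest to a given point stay bounded because $g_n(0)=0$. This gives pointwise convergence, and distance functions are 1-Lipschitz. ∎

**Step 1: localization.** By Lemma 1 we may fix the dimensions in both parts. Take any sequence $\alpha_n\to0$ and any nonzero multi-affine $f_n$ with $f_n(0)=0$. Write $t=t_{\alpha_n}$ and $X=Z/t$.

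Let $g_n(x)$ be $f_n(tx)$ divided by the norm of its coefficient vector. Passing to a subsequence, assume $g_n\to g\not\equiv0$. Put $D_n=D_{g_n}$ and

$$
U_n(x)=P\{g_n(x+N/t)\le0\}.
$$

The likelihood interval fails when $D_n(X)>1$. The Monte Carlo interval fails when $\min\{U_n(X),1-U_n(X)\}<\bar\Phi(t)$.

Fix $\eta\in(0,1)$. For large $n$, neither interval fails at any $x$ with $|x|\le2$ and $D_n(x)\le1-\eta$. To check this for the Monte Carlo interval, let such points $x_n$ converge to $x$. By Lemma A.1, the ball $B(x,1-\eta/2)$ contains one fixed closed ball on which eventually $g_n>0$, and another on which eventually $g_n<0$. Under $N(x_n,t^{-2}I)$ each has probability of larger exponential order than $\bar\Phi(t)$.

Also $P(|X|>1+\eta)=o\{\bar\Phi(t)\}$. By compactness and Lemma A.1, it remains to consider arbitrarily small fixed neighborhoods of the set

$$
\{x:|x|\le1,\ D_g(x)\ge1\}.
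$$

Call the points of this set *active*. If there are none, both errors are $o(\alpha_n)$. An active point has norm one and has $0$ as a nearest zero. By Lemma 2, $\nabla g(0)\ne0$ and the point is $e$ or $-e$, where $e=\nabla g(0)/|\nabla g(0)|$.

Let $M$ be the restriction of $I+\nabla^2g(0)/|\nabla g(0)|$ to $e^\perp$. If $e$ is active, its matrix in Lemma 2 is $M$. If $-e$ is active, its matrix is $2I-M$.

**Step 2: an integrable envelope.** Suppose $e$ is active. Then $g>0$ on $B(e,1)$. Near $e$ we therefore have $g_n>0$ eventually and $U_n\to0$ uniformly.

Use convergent orthonormal frames with coordinates $x=(s,y)$, where the $s$-axis points along $\nabla g_n(0)$. Near $0$, the set $\{g_n\le0\}$ is $\{s\le-h_n(y)\}$. Here $h_n(0)=0$, $\nabla h_n(0)=0$, and $h_n$ converges in $C^2$ to a function with Hessian $M-I$ at zero.

In particular, for some $r\in(0,1)$ and all large $n$, the set $\{g_n\le0\}$ contains the ball of radius $r$ centered at $(-r,0)$. Let $d(x)$ be the distance to this ball. For $|x-e|\le r/4$ and large $n$, we have $d(x)\in[1/2,2]$ and

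$$
D_n(x)\le d(x)\le s+\frac{|y|^2}{2+r},\qquad U_n(x)\ge c\,\bar\Phi\{t\,d(x)\}, \tag{A.4}
$$

with $c>0$ constant. For the last bound, split $N$ into its component $N_1$ toward the center of the ball and the remainder $N'$. Then $x+N/t$ lies in the ball whenever $|N'|\le1$ and $td+1/(rt)\le N_1\le td+1$.

Now write $x=(1+\sigma/t^2,\ \xi/t)$. For $d\le1$ we have $\bar\Phi(td)/\bar\Phi(t)\ge e^{t^2(1-d^2)/2}$. By (A.4), either kind of failure in this neighborhood implies

$$
\sigma\ge-C-\frac{|\xi|^2}{2+r} \tag{A.5}
$$

for a constant $C$.

Let $\varphi_{p-1}$ be the standard normal density on $\mathbb R^{p-1}$. The density of $(\sigma,\xi)$, divided by $\bar\Phi(t)$, converges to $e^{-\sigma}\varphi_{p-1}(\xi)$ and is eventually at most twice this limit. The limit is integrable on the set (A.5).

**Step 3: the contribution of an active point.** Put

$$
Q(\xi,\zeta)=\tfrac12\zeta^T(M-I)\zeta+\tfrac12|\xi-\zeta|^2,\qquad Q_*(\xi)=\inf_\zeta Q(\xi,\zeta).
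$$

Fix $(\sigma,\xi)$. Comparing $x$ with the zeros $(-h_n(\zeta/t),\zeta/t)$ gives

$$
\limsup_n t^2\{D_n(x)-1\}\le\sigma+Q_*(\xi). \tag{A.6}
$$

Next, integrate over the part of $\{g_n\le0\}$ near zero, first in the $s$-direction. Since $\bar\Phi(t+b/t)/\bar\Phi(t)\to e^{-b}$, Fatou's lemma gives

$$
\liminf_n\frac{U_n(x)}{\bar\Phi(t)}\ge(2\pi)^{-(p-1)/2}\int e^{-\sigma-Q(\xi,\zeta)}\,d\zeta. \tag{A.7}
$$

Suppose $M\succ0$. Then $Q_*(\xi)=\xi^T(I-M^{-1})\xi/2$, and the right side of (A.7) equals $(\det M)^{-1/2}e^{-\sigma-Q_*(\xi)}$. Failure at $(\sigma,\xi)$ for infinitely many $n$ therefore requires

$$
\sigma\ge-Q_*(\xi)\qquad\text{or}\qquad\sigma\ge-Q_*(\xi)-\tfrac12\log\det M
$$

for the likelihood and Monte Carlo intervals, respectively. The integrals of $e^{-\sigma}\varphi_{p-1}(\xi)$ over these two sets are

$$
\sqrt{\det M}\qquad\text{and}\qquad\det M. \tag{A.8}
$$

By Step 2 and the reverse Fatou lemma, (A.8) bounds the upper limits of the two error contributions, in units of $\bar\Phi(t)=\alpha_n/2$.

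If $M$ is singular, then $Q_*=-\infty$ almost everywhere and the integral in (A.7) is infinite. Both contributions tend to zero, so the bounds (A.8) still hold. If $-e$ is active, the same argument applies to $-g$, with $2I-M$ in place of $M$.

**Step 4: the upper bounds.** If only one point is active, its determinant is at most $2^K$ by Lemma 2.

If both are active, then $0\preceq M\preceq2I$, so $0\le d_i\le2$. By Hadamard's inequality the two determinants are at most

$$
\Pi_+=\prod_{i\le K}d_i,\qquad\Pi_-=\prod_{i\le K}(2-d_i).
$$

Expanding $\prod_{i\le K}\{d_i+(2-d_i)\}$ shows that $\Pi_++\Pi_-\le2^K$. For $K\ge2$, the Cauchy–Schwarz inequality gives

$$
\sqrt{\Pi_+}+\sqrt{\Pi_-}\le2^{(K-2)/2}\left\{\sqrt{d_1d_2}+\sqrt{(2-d_1)(2-d_2)}\right\}\le2^{K/2}.
$$

For $K=1$ this sum is at most $2$. Multiplying by $\alpha_n/2$ gives both upper bounds. They hold for the suprema because the sequences were arbitrary.

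**Step 5: the lower bounds.** The serial effect depends on only $L$ coordinates, so take $p=L$. Fix $b>L^{-1/2}$ and let $\mu=tb(1,\dots,1)$. Up to a constant factor, the rescaled function is

$$
g(x)=b^L-\prod_j(b+x_j).
$$

It has $e=-L^{-1/2}(1,\dots,1)$ and $M=\{1+1/(b\sqrt L)\}I_K$.

We claim that $0$ is the unique point of $\{g\le0\}$ nearest to $e$. Put $b_0=b-L^{-1/2}>0$. The function

$$
v\mapsto(v-b_0)^2-2b(b-b_0)\log|v/b|
$$

is strictly convex for $v>0$, is stationary at $b$, and is larger at $-v$ than at $v$ for $v>0$. Its unique minimum is therefore at $b$. Summing over coordinates shows that $\prod_jv_j\ge b^L$ implies $\sum_j(v_j-b_0)^2\ge1$, with equality only when every $v_j=b$. This proves the claim.

Points of $\{g\le0\}$ outside any fixed neighborhood of zero are thus negligible in (A.6) and (A.7). Since $M\succ0$, the zero nearest to $x$ is $O(1/t)$, so (A.6) becomes a limit with equality. Since $M\succ I$, the graph function is nonnegative near zero, and dominated convergence makes (A.7) a limit with equality.

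By Fatou's lemma, the values (A.8) are now lower bounds as well. Letting $b\downarrow L^{-1/2}$ gives the constants $2^{(K-2)/2}$ and $2^{K-1}$. The remaining lower bound of one, for $K=1$, follows from Theorem 3(i), which is proved independently below.

We have shown that $\mathcal E_K(q)\sim2^{(K-2)_+/2}P(\chi_1^2>q)$ as $q\to\infty$. The expansion of $q_K(\alpha)$ follows because $P(\chi_1^2>q+c)/P(\chi_1^2>q)\to e^{-c/2}$ for every fixed $c$. ∎

### A.5 Proof of Theorem 3

**Part (i).** Put $\delta=1/(a\sqrt L)$. Write $Z-\mu=(s,y)\in\mathbb R\times\mathbb R^K$, with the $s$-axis along $-(1,\dots,1)$. We may restrict to $|Z-\mu|,|N|\le\log a$, at a cost smaller than any power of $\delta$.

Below, $\approx$ means equality up to a uniform error $O(\delta^3\log^Ca)$. The word "odd" denotes $\delta^2$ times an odd polynomial in the tangential variable. Such terms have mean zero and do not contribute at order $\delta^2$.

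Near $\mu$, the null set is the graph $s=-h(y)$ with $h(y)\approx\delta|y|^2/2+\text{odd}$. Let $R$ be the signed distance of $Z$ from it, and let $w$ be the tangential coordinate of the nearest point. With $m=\{1+|\nabla h(w)|^2\}^{1/2}$,

$$
y=w+R\,\nabla h(w)/m,\qquad s=-h(w)+R/m.
$$

Eliminating $w$ gives

$$
s\approx R-\tfrac12\delta|y|^2+\tfrac12\delta^2R|y|^2+\text{odd}.
$$

Integrate over $s$, and use $E|y|^2=K$ and $E|y|^4=K(K+2)$. For $r$ in a bounded set,

$$
P(R>r)\approx\bar\Phi(r)+\varphi(r)\left\{\frac{K\delta}2+\frac{rK(K-2)\delta^2}8\right\}. \tag{A.9}
$$

Taking $r=\pm t$ gives the first expansion.

Let $U$ be the conditional probability that $Z+N$ lies on the negative side of the null set. In a frame at the nearest point, the graph function has Hessian $\approx\delta I+\delta^2A(y)$, with $A$ linear, and its cubic term is odd. For $|R|\le t+1$, integrating over $N$ gives

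$$
U\approx\bar\Phi(R)-\varphi(R)\left\{\frac{K\delta}2-\frac{RK(K+2)\delta^2}8+\text{odd}\right\}.
$$

Equivalently, $\bar\Phi^{-1}(U)\approx R+K\delta/2-KR\delta^2/4+\text{odd}$. For $|R|>t+1$, the uniform estimate $U=\bar\Phi(R)+o(1)$ already decides coverage.

Applying the calculation behind (A.9) at the threshold $r-K\delta/2+Kr\delta^2/4+\text{odd}$ gives, for $r=\pm t$,

$$
P\{\bar\Phi^{-1}(U)>r\}\approx\bar\Phi(r)+\varphi(r)\left\{K\delta+\frac{rK(K-1)\delta^2}2\right\}.
$$

This proves the second expansion.

**Part (ii).** For $K\ge3$ use part (i). For $K=2$ take

$$
f=x_1x_2+x_2x_3+x_3x_1=w^2-r^2/2,
$$

where $w=(x_1+x_2+x_3)/\sqrt3$ and $r$ is the distance to the $w$-axis. Place $\mu$ on the axis at $w=1/(2\varepsilon)$, and rescale space by $\varepsilon$. The sheet of the null set through the mean becomes

$$
w=\tfrac12+x,\qquad r^2=2x(1+x),\qquad x\ge0.
$$

As $\varepsilon\to0$, only a small fixed neighborhood of its vertex matters, up to exponentially small errors.

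Put $m=(1+6x+6x^2)^{1/2}$. The area element is $2\pi m\,dx$, and the principal curvatures are $m^{-1}$ and $m^{-3}$. A point at signed normal distance $s$ has squared distance $s^2+2\psi$ from the vertex, where $\psi=x+3x^2/2+sx/m$. The density of $R=s/\varepsilon$ at $\sigma$ is therefore

$$
\varphi(\sigma)\,\varepsilon^{-2}\int(m+s)(1+sm^{-3})\,e^{-\psi/\varepsilon^2}\,dx,\qquad s=\varepsilon\sigma.
$$

Taylor expansion gives $x=\psi/(1+s)+O(\psi^2)$ and

$$
\frac{(m+s)(1+sm^{-3})}{\partial\psi/\partial x}=1+s-3sx-\tfrac32x^2+O(|s|x^2+x^3).
$$

Changing variables to $\psi$, the density is, uniformly for bounded $\sigma$,

$$
\varphi(\sigma)\{1+\varepsilon\sigma-3\varepsilon^3\sigma+3\varepsilon^4(\sigma^2-1)+O(\varepsilon^5)\}.
$$

Integrating over $[-t,t]$ yields $P(\Lambda>t^2)=\alpha+6\varepsilon^4t\varphi(t)+O(\varepsilon^5)$, which exceeds $\alpha$ for small $\varepsilon$.

**Part (iii).** For $Z_1\sim N(a,1)$ we have $E\log|Z_1/a|=-1/(2a^2)+o(a^{-2})$ as $a\to\infty$. Fix $a$ for which this mean is negative. For $\nu>0$ put

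$$
\ell_\nu(z)=\min_{v\ne0}\{(z-v)^2-2\nu\log|v/a|\}.
$$

A minimizer satisfies $\sqrt\nu\le|v|\le|z|+\sqrt\nu$, so $\ell_\nu(Z_1)$ is integrable. As $\nu\downarrow0$, the ratio $\ell_\nu(z)/\nu$ increases to $-2\log|z/a|$. By monotone convergence, $E\ell_\nu(Z_1)>0$ for some $\nu$.

Every $v$ in the null set satisfies $\sum_j\log|v_j/a|=0$. Hence $\Lambda\ge\sum_{j=1}^L\ell_\nu(Z_j)$, and the law of large numbers completes the proof. ∎

### A.6 Proof of Theorem 4

It suffices to bound the noncoverage probability along subsequences as in Assumption 1. Write $\theta_n=\theta(P_n)$ and $Z_n=\sqrt n\,\Sigma^{-1/2}(\hat\theta-\theta_n)$. Because $\Sigma$ is block diagonal, the nonzero polynomial

$$
x\mapsto f(\theta_n+n^{-1/2}\Sigma^{1/2}x)-f(\theta_n)
$$

is multi-affine. Divide it by the norm of its coefficient vector to obtain $g_n$, and pass to a subsequence with $g_n\to g\not\equiv0$. By Lemma A.1,

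$$
\min_{f(\theta)=f(\theta_n)}n(\hat\theta-\theta)^T\hat\Sigma^{-1}(\hat\theta-\theta)
=\{1+o_P(1)\}D_{g_n}(Z_n)^2\Rightarrow D_g(Z)^2,
$$

where $Z\sim N(0,I_p)$. The portmanteau theorem and Theorem 1(i) bound the upper limit of the noncoverage probability by $P(\chi^2_{1+K/2}\ge q^*)=\alpha$.

For the switching rule, pass to a further subsequence on which $\sqrt n\,|\nabla f(\theta_n)|$ is bounded or tends to infinity. In the first case $|\nabla f(\hat\theta)|=O_P(n^{-1/2})$, so $q^*$ is used with probability tending to one. In the second case the linear terms of $g_n$ dominate, because $\theta_n$ is bounded. Then $g$ is linear and the limit law is $\chi_1^2$, so both cutoffs are valid.

Finally, at a fixed $P$ with $\nabla f(\theta(P))\ne0$, the cutoff $t_\alpha^2$ is used with probability tending to one. Taylor expansion over the ellipsoid gives the endpoints

$$
f(\hat\theta)\pm t_\alpha\{\nabla f(\hat\theta)^T\hat\Sigma\,\nabla f(\hat\theta)/n\}^{1/2}+O_P(n^{-1}).\qquad∎
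$$
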